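# How Much to Learn From Your Neighbours: Sharp Convergence Rates for Mobility-Driven Device-Edge-Cloud Federated Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In hierarchical federated learning, a device that changes edge server can blend the model it carries with the model of its new edge. Zhang et al. built the MIDDLE framework on this operation. Their convergence bound assumes bounded gradients and contains a term that does not decay during training. We prove a bound for general Markov mobility that needs no bounded gradients and has no error floor when devices are exchangeable. We then determine the rate for $M$ equally weighted devices that switch uniformly among $N$ well-populated edges with probability $P$. With weight $\alpha$ on the edge model, the mean squared error after $T$ time steps has leading order

$$\frac{\sigma^2/I+V\zeta^2}{\mu^2MT},\qquad V=(1-\alpha)^2P+\alpha^2\frac{N}{MP}+\frac NM .$$

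Here $I$ is the number of local updates, $\mu$ the strong convexity, $\sigma^2$ the gradient variance, and $\zeta^2$ the heterogeneity at the optimum. A lower bound matches this up to universal constants once a cloud period contains a sufficiently large constant number of handovers per device. Thus the carried model helps below $P\asymp\sqrt{N/M}$ and hurts above it, and even blending is, in order, the worst choice.

**CCS CONCEPTS:** Computing methodologies → Distributed algorithms; Theory of computation → Convex optimization.

**KEYWORDS:** Hierarchical Federated Learning, On-Device Aggregation, Convergence Rates, Lower Bounds.

## 1 INTRODUCTION

Hierarchical federated learning (HFL) places edge servers between the devices and the cloud, so that most model averaging takes place over short links [2, 3]. Mobile devices also carry models from one edge to another. MIDDLE [1] exploits this by letting an arriving device start from a convex combination of its own model and the model of the new edge.

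Theorem 1 of [1] treats smooth, strongly convex losses, full participation, a fixed coefficient $\alpha\in(0,1)$ and uniformly bounded stochastic gradients. Its bound is an $O(1/T)$ term plus a term that depends on $\alpha$ and $P$ but not on $T$. It therefore leaves open whether the cloud model reaches the optimum, and at what rate.

Two difficulties stand in the way. First, on-device aggregation does not preserve the average of the device models. Analyses that rely on a preserved average [4, 5] do not apply. Second, the weight that a gradient finally receives at the cloud depends on all later movements, and these weights stay correlated for about $1/P$ time steps. The closest general theory [6] gives a central limit theorem under a stability assumption. It gives neither a finite-time bound nor the dependence on the parameters of a mobile hierarchy.

The contributions of this work are as follows:

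- **A general bound.** Theorem 1 covers all data weights, all $\alpha\in[0,1]$ and general Markov mobility, without bounded gradients. Its step size does not depend on the mobility or on the cloud period. It has no floor for exchangeable devices.
- **An explicit rate.** Theorem 2 gives the rate in the abstract, with a finite-time remainder and a linear speedup in $M$.
- **A matching lower bound.** Theorem 3 shows that all three terms of $V$ are necessary. Proposition 1 shows that unequal data weights can create a true floor.
- **The choice of coefficient.** We find an order-optimal $\alpha$. Under an additional condition, we show that the similarity rule of [1] behaves like $\alpha=1/2$, which can lose a factor of order $M/N$ (Proposition 2).

## 2 MOTIVATION

Two questions guide the analysis. The responses here are informal, and the proofs follow in Sections 5 and 6.

**Question 1:** Is an error floor a property of the algorithm or of its analysis?

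**Question 2:** When there is no floor, what does a handover cost?

*Response to Question 1:* It depends on the weights. An arriving device adopts part of its new edge's model, which amplifies the devices that produced that model. The amplification is larger on a lightly weighted edge, and a device with little data tends to be on such an edge. This causes a lasting bias. With equal weights and exchangeable mobility, symmetry removes the bias.

*Response to Question 2:* A handover makes the effective weights random. If the mover keeps its model, its last update is used at both the old edge and the new one. If it discards its model, the weight of an edge stops tracking the number of devices on it. The first error is large but brief, while the second is small but persistent. The coefficient $\alpha$ trades one against the other.

## 3 PRELIMINARIES

### 3.1 Federated Learning

There are $M\ge2$ devices with losses $F_m$ and weights $h_m>0$ that sum to one. The goal is to minimize $F=\sum_mh_mF_m$. With $w^*$ the minimizer, put

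$$g_m=\nabla F_m(w^*),\qquad \zeta^2=\sum_mh_m\|g_m\|^2,\qquad \zeta_\infty=\max_m\|g_m\|.$$

The letters $c,C$ denote positive universal constants, which are also hidden by $\lesssim$, $\gtrsim$ and $\asymp$. They are not optimized.

### 3.2 Device-Edge-Cloud Training

At time step $t\ge0$, device $m$ is at edge $X_t(m)\in\{1,\dots,N\}$, where $N\ge2$. All models start at a fixed $w^0$. Write $\theta=1-\alpha$. With full participation, a time step of MIDDLE has four parts.

1. A device that stayed at edge $n$ starts from the edge model, $\hat w_m^t=w_n^t$. A device that just moved to $n$ starts from $\hat w_m^t=\alpha w_n^t+\theta w_m^t$.
2. Each device makes $I$ SGD updates with step size $\eta_t$ and obtains $w_m^{t+1}$.
3. Each edge takes the $h$-weighted average of its devices' models.
4. If $T_c\mid t+1$, every model is replaced by $w_c^{t+1}=\sum_mh_mw_m^{t+1}$.

The average of an empty edge is undefined. By convention, a device that enters a previously empty edge keeps its own model.

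Under **uniform mobility**, devices start at independent uniform edges and move independently. At each step, a device moves with probability $P$ to a uniformly chosen other edge. If $p:=PN/(N-1)\le1$, this is the same as resampling its edge uniformly with probability $p$.

## 4 DESIGN OF THE ANALYSIS

### 4.1 Overview: Influence Weights

Stacking the device models gives $\hat w^t=W_tw^t$. The matrix $W_t$ is row-stochastic and determined by $(X_{t-1},X_t)$, and $W_t=\mathbf 1h^\top$ if $T_c\mid t$. Define probability vectors backward in time by

$$\pi_t=h\ \text{ if }T_c\mid t+1,\qquad \pi_{t-1}^\top=\pi_t^\top W_t .$$

Thus $\pi_t(m)$ is the weight with which an update of device $m$ reaches the next cloud model. It depends only on $X_t,X_{t+1},\dots$. This is an absolute probability sequence [7, 8].

For stacked vectors $y$, write $\pi^\top y=\sum_m\pi(m)y_m$ and $\|y\|_\pi^2=\sum_m\pi(m)\|y_m\|^2$. Jensen's inequality gives

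$$\|W_ty\|_{\pi_t}\le\|y\|_{\pi_{t-1}}.\tag{1}$$

Let $\varphi_t=\pi_t^\top g$ and $\tilde\varphi_t=\varphi_t-\mathbb E\varphi_t$. Our bound uses

$$A=\sup_t\mathbb E\|\pi_t\|^2,\qquad B=\sup_t\|\mathbb E\varphi_t\|,\qquad \Lambda=\sup_{a\ne0}\frac{\mathbb E\|\sum_ta_t\tilde\varphi_t\|^2}{\sum_ta_t^2},$$

where $a$ ranges over finitely supported deterministic sequences.

Let $\Delta(W)\in[0,1]$ be half the largest $\ell_1$ distance between two rows of $W$. Then $\|\nu^\top W\|_1\le\Delta(W)\|\nu\|_1$ for $\nu\perp\mathbf 1$. Put $\Delta_l=\sup_t\mathbb E\Delta(W_{t+l}\cdots W_{t+1})$. We have $\Delta_0=1$, and $\Delta_l=0$ for $l\ge T_c$.

### 4.2 On-Device Aggregation in Reverse Time

Consider equal weights and uniform mobility, and put $K=M/N$ and $s=1-p$. Fix $T$ divisible by $T_c$ and set

$$X^u=X_{T-1-u},\qquad \rho^u=M\pi_{T-1-u},\qquad \delta^u=\rho^u-\mathbf 1 .$$

By reversibility, $(X^u)$ is again uniform mobility, and we extend it to all $u\ge0$. Let $\mathcal F_u$ be its filtration. The pair $(X^u,\rho^u)$ is Markov, and $\rho^u$ is *reset* to $\mathbf 1$ when $T_c\mid u$.

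We write $X=X^u$ and $X'=X^{u+1}$. A prime on any other quantity means its value after this step and before any reset. We use the following notation.

- $b_m=1\{X'_m\ne X_m\}$, and $L_n$ is the number of devices at edge $n$.
- $\Pi$ is the orthogonal projection that averages a device vector within each edge.
- For an edge vector $y$, $y\circ X$ is the device vector $(y_{X_m})_m$, and $\tilde y$ is $y$ minus its coordinate mean.
- Products of device vectors, such as $b\rho$, are entrywise.

One backward step $\nu'=W^\top\nu$ without the cloud reads

$$\nu'_m=\theta b_m\nu_m+\frac{R_{X'_m}}{L'_{X'_m}}+\alpha\nu_m1\{L'_{X_m}=0\},\qquad R_n=\sum_{j:X_j=n}(1-\theta b_j)\nu_j.\tag{2}$$

Let $Q_n=\sum_{j:X_j=n}\nu_j$, and let $\mathbf e_n$ denote a unit vector. If no edge is empty in $X'$, then

$$Q'=Q^\circ:=Q+\theta\sum_m\nu_m(\mathbf e_{X'_m}-\mathbf e_{X_m}).$$

Given $\mathcal F_u$, the vectors $\chi_m=\mathbf e_{X'_m}-s\mathbf e_{X_m}-\frac pN\mathbf 1$ are independent and centered. Their second moment is a constant $v_0\le2P$. In these terms,

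$$\tilde Q^\circ=(1-\theta p)\tilde Q+\theta\sum_m\nu_m\chi_m,\qquad \tilde L'=s\tilde L+\sum_m\chi_m.\tag{3}$$

## 5 THEORETICAL ANALYSIS

**Assumption 1.** Every $F_m$ is $\beta$-smooth.

**Assumption 2.** Every $F_m$ is $\mu$-strongly convex. We write $\kappa=\beta/\mu$.

**Assumption 3.** Samples are independent of each other and of the movements. Stochastic gradients are unbiased and have variance at most $\sigma^2$.

**Assumption 4.** $(X_t)$ is a stationary Markov chain. For some $\lambda<1$, every centered function $\psi$ satisfies $\|\mathbb E[\psi(X_{t+1})\mid X_t]\|_{L^2}\le\lambda\|\psi\|_{L^2}$.

Uniform mobility satisfies Assumption 4 with $\lambda=|1-p|$ whenever this is below one. Define the memory time

$$\tau=\frac1{1-\lambda}+\sum_{l\ge0}\sqrt{\Delta_l}\ \le\ \frac1{1-\lambda}+T_c .$$

### 5.1 General Mobility

Since $\pi_r$ depends on the future, an average $\pi_r^\top y$ is not a function of the past. The first lemma shows that it still decorrelates from later influence errors.

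**Lemma 1.** *Let $r\le t$, and let the stacked vector $y$ be determined by $X_0,\dots,X_r$ and the samples. Under Assumptions 3 and 4,*

$$|\mathbb E\langle\pi_r^\top y,\tilde\varphi_t\rangle|\le4\zeta_\infty\,\omega_{t-r}\,(\mathbb E\|y\|_{\pi_r}^2)^{1/2},$$

*where $\omega_j=\lambda^{\lceil j/2\rceil}+\Delta_{\lfloor j/2\rfloor}^{1/2}$ satisfies $\sum_j\omega_j\le2\tau$.*

**Proof.** Let $r'=r+\lfloor(t-r)/2\rfloor$, $\mathcal G=\sigma(X_0,\dots,X_{r'},y)$ and $\hat\pi=\mathbb E[\pi_r\mid\mathcal G]$. Then $\mathbb E\|y\|_{\hat\pi}^2=\mathbb E\|y\|_{\pi_r}^2$.

The Markov property gives $\|\mathbb E[\tilde\varphi_t\mid\mathcal G]\|_{L^2}\le\lambda^{t-r'}\zeta_\infty$. By Cauchy–Schwarz and Jensen, this bounds the contribution of $\hat\pi^\top y$.

The product $W=W_{r'}\cdots W_{r+1}$ is $\mathcal G$-measurable, so both $\pi_r$ and $\hat\pi$ are convex combinations of its rows. Hence $\|\pi_r-\hat\pi\|_1\le2\Delta(W)$, and

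$$\|(\pi_r-\hat\pi)^\top y\|^2\le2\Delta(W)\big(\|y\|_{\pi_r}^2+\|y\|_{\hat\pi}^2\big).$$

Take square roots, use $\|\tilde\varphi_t\|\le2\zeta_\infty$, and apply Cauchy–Schwarz. ∎

**Theorem 1.** *Under Assumptions 1–4, take any $\alpha\in[0,1]$ and*

$$\eta_t=\frac{20}{\mu I(t+\gamma)},\qquad\gamma=\lceil80\kappa/I\rceil.\tag{4}$$

*For every $T$ divisible by $T_c$,*

$$\mathbb E\|w_c^T-w^*\|^2\lesssim\frac{\gamma^3\|w^0-w^*\|^2}{(T+\gamma)^3}+\mathcal R(T+\gamma),$$

*where*

$$\mathcal R(x)=\frac{B^2}{\mu^2}+\frac{A\sigma^2/I+\Lambda}{\mu^2x}+\frac{\kappa(\tau\sigma^2/I+\tau^2\zeta_\infty^2)}{\mu^2x^2}.$$

*Multiplying by $\beta/2$ bounds $\mathbb EF(w_c^T)-F(w^*)$.*

**Proof.** Translate so that $w^*=0$. Index single SGD updates by $k$, and let $\eta_k,\pi_k,\varphi_k$ take the values of time step $\lfloor k/I\rfloor$. The stacked iterates satisfy

$$x^{k+1}=\mathsf W_k\big(x^k-\eta_k(g+d^k+\xi^k)\big),\qquad d_m^k=\nabla F_m(x_m^k)-g_m .$$

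Here $\xi^k$ is the gradient noise. The matrix $\mathsf W_k$ is $W_t$ if $k+1=It$, and the identity otherwise. A bar denotes a $\pi_k$-weighted mean.

Fix a window $[t_0,t_1)$ with $t_1+\gamma\le2(t_0+\gamma)$. Let $k_i=It_i$ and $\eta=\eta_{k_0}\le1/(4\beta)$. All sums below run within the window, and $\sum_k\eta_k\le20/\mu$.

*Step 1: a reference sequence.* Set $z^{k_0}=0$ and

$$z^{k+1}=\mathsf W_k\big(z^k-\eta_k(\mathrm{Id}-\mathbf 1\pi_k^\top)(g+\xi^k)\big).$$

Unrolling gives

$$z_m^k=-\sum_{j<k}\eta_j(\mathbf e_m-\pi_k)^\top\mathsf W_{k-1}\cdots\mathsf W_j(g+\xi^j).$$

The row vector in term $j$ has $\ell_1$ norm at most $2\Delta(\mathsf W_{k-1}\cdots\mathsf W_j)$, uniformly in $m$. Use Minkowski's inequality for the $g$ part. For the noise, condition on the movements and use orthogonality. Each lag in time steps occurs at most $I$ times, so

$$\mathbb E\|z^k\|_{\pi_k}^2\le Z:=8\eta^2(I^2\tau^2\zeta_\infty^2+I\tau\sigma^2).$$

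*Step 2: one update.* The difference $e=x-z$ satisfies

$$e^{k+1}=\mathsf W_k\big(e^k-\eta_kd^k-\eta_k\mathbf 1(\varphi_k+\bar\xi^k)\big).$$

At each device, strong convexity and cocoercivity give $2\langle x,d\rangle\ge\mu\|x\|^2+\|d\|^2/\beta$. We also have $2\langle z,d\rangle\le4\beta\|z\|^2+\|d\|^2/(4\beta)$ and $\|x\|^2\ge\|e\|^2/2-\|z\|^2$. Therefore

$$\|e-\eta_kd\|^2\le\Big(1-\frac{\mu\eta_k}2\Big)\|e\|^2-\frac{\eta_k}{2\beta}\|d\|^2+5\eta_k\beta\|z\|^2 .$$

The deterministic part $\mathbb E\varphi_k$ contributes at most

$$2\eta_k(\|\bar e\|+\eta_k\|\bar d\|)B+\eta_k^2B^2\le\frac{\mu\eta_k}4\|\bar e\|^2+\frac{\eta_k}{4\beta}\|\bar d\|^2+\frac{5\eta_kB^2}\mu .$$

Put $U_k=\mathbb E\|e^k\|_{\pi_k}^2$ and $\mathcal D_k=\mathbb E\|d^k\|_{\pi_k}^2$. By (1) and Assumption 3,

$$U_{k+1}\le\Big(1-\frac{\mu\eta_k}4\Big)U_k-\frac{\eta_k}{4\beta}\mathcal D_k+5\eta_k\Big(\beta Z+\frac{B^2}\mu\Big)+\eta_k^2A\sigma^2+J_k,\tag{5}$$

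where $J_k=\mathbb E[-2\eta_k\langle\bar e^k-\eta_k\bar d^k,\tilde\varphi_k\rangle+\eta_k^2\|\tilde\varphi_k\|^2]$.

*Step 3: the cross terms.* Let $\Phi_k=\sum_{j<k}\eta_j\tilde\varphi_j$. We have $\bar e^{k+1}=\bar e^k-\eta_k(\bar d^k+\varphi_k+\bar\xi^k)$. Both $\mathbb E\varphi_j$ and $\bar\xi^j$ are orthogonal to $\tilde\varphi_k$, so

$$J_k=\mathbb E\|\Phi_{k+1}\|^2-\mathbb E\|\Phi_k\|^2-2\eta_k\mathbb E\langle\bar x^{k_0},\tilde\varphi_k\rangle+2\eta_k\sum_{j\le k}\eta_j\mathbb E\langle\bar d^j,\tilde\varphi_k\rangle .$$

Let $m_k=\prod_{k<j<k_1}(1-\mu\eta_j/4)$ and $m_*=m_{k_0-1}$. The $m_k$ are increasing, and $e^{-10}\le m_*\le m_k\le1$. Summation by parts for the first two terms and Lemma 1 for the others give

$$\sum_km_kJ_k\le\mathbb E\|\Phi_{k_1}\|^2+CH\Big(\sqrt{U_{k_0}}+\sum_j\eta_j\sqrt{\mathcal D_j}\Big),\qquad H=\eta I\tau\zeta_\infty .$$

By Young's inequality, the second term is at most

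$$m_*U_{k_0}+\sum_j\frac{m_*\eta_j}{4\beta}\mathcal D_j+C\kappa H^2 .$$

The definition of $\Lambda$ gives $\mathbb E\|\Phi_{k_1}\|^2\lesssim\Lambda/(\mu^2(t_0+\gamma))$. When (5) is unrolled, its negative terms absorb the $\mathcal D_j$. This leaves

$$U_{k_1}\le2m_*U_{k_0}+C\mathcal R(t_0+\gamma).$$

*Step 4: joining the windows.* Let $\mathcal E_t=\mathbb E\|\hat w^t\|_{\pi_t}^2$. Since $U_{k_0}=\mathcal E_{t_0}$ and $\mathcal E_{t_1}\le2U_{k_1}+2Z$,

$$\mathcal E_{t_1}\le4m_*\mathcal E_{t_0}+C\mathcal R(t_0+\gamma).$$

If $t_1+\gamma=2(t_0+\gamma)$, then $m_*\le2^{-5}$, so $4m_*\le1/8$. Also $\mathcal R(x/2)\le4\mathcal R(x)$. Iterate over the endpoints $t+\gamma=2^i\gamma$, sum the geometric series, and finish with one partial window. Finally, $\hat w^T=\mathbf 1w_c^T$. ∎

**Remark 1.** Always $A\le1$, and Lemma 1 with $y=g$ gives $\Lambda\lesssim\tau\zeta_\infty^2$. Suppose the weights are equal and the law of the movements is invariant under relabeling the devices. Then $\mathbb E\pi_t=\mathbf 1/M$, so $B=0$. In this case the rate is $O(1/T)$ with no floor, on any topology satisfying Assumption 4.

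### 5.2 Uniform Mobility

**Assumption 5.** The weights are equal and the mobility is uniform, with $N\ge3$, $0<P\le1/2$ and $M/N\ge C_0\log(MT_c/P)$. Here $C_0$ is a sufficiently large universal constant.

This gives $P\le p\le3P/2$ and $s\ge1/4$.

Fix a small universal $\varepsilon\le1/2$, to be chosen in the proof of Theorem 3 and before $C_0$. A configuration is *balanced* if $|L_n-K|\le\varepsilon K$ for all $n$. Let $\iota=P/(MT_c)$. By the Chernoff bound, a configuration is unbalanced with probability at most $2Ne^{-\varepsilon^2K/3}\le\iota^{200}$.

A term is *negligible* if it is $O(\iota^{-10})$ and vanishes whenever the at most $T_c+1$ configurations of the current cloud period are balanced. Its $L^2$ norm is then $O(\iota^{80})$. All corrections below for empty or unbalanced edges are of this kind. We omit them from moment inequalities when the final bound absorbs them.

Apply (2) to $\nu=\rho$, and put

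$$c_0=1-\theta P,\qquad D=Q-L,\qquad G=R-c_0L'.$$

Define the device vector $f$ by

$$\delta'=\theta P\delta+\theta(b-P)\rho+f.\tag{6}$$

If no edge is empty, (2) shows that $f_m=G_{X'_m}/L'_{X'_m}$.

**Lemma 2.** *Under Assumption 5, uniformly in $u$,*

$$\mathbb E\|\delta\|^2\lesssim M\Big(\theta^2P+\frac{\alpha^2}K\Big),\qquad \mathbb E\|D\|^2\lesssim M(\alpha^2+P),\qquad \mathbb E\|f\|^2\lesssim N(\alpha^2+P).$$

*The same bounds hold for $\delta'$ and $D'$. Moreover,*

$$\tau\lesssim\tau_0:=\frac1P+\min\Big\{T_c,\frac{\log M}{\theta P}\Big\}.$$

**Proof.** For any backward-propagated $\nu$ with $\|\nu\|_1\le M$, equation (2) and balance give, up to negligible terms,

$$\mathbb E\|(\mathrm{Id}-\Pi')\nu'\|^2\le\theta^2P\,\mathbb E\|\nu\|^2,\qquad \mathbb E\|\Pi\nu\|^2\le\frac2K\mathbb E\|Q\|^2.\tag{7}$$

*Moments.* By (3),

$$D'=(1-\theta p)D-\alpha(L'-L)+\theta\sum_m\delta_m\chi_m ,$$

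and $D=0$ at a reset. Unroll this recursion from the last reset, and let $E_*=\sup_u\mathbb E\|\delta^u\|^2<\infty$.

Summation by parts turns the load increments into the current load minus a convex combination of earlier loads. Since $\mathbb E\|\tilde L\|^2\le M$, this part has second moment at most $4\alpha^2M$. The martingale part vanishes if $\theta=0$. Otherwise its second moment is at most $2\theta^2PE_*/(\theta p)\le2E_*$. Hence $\mathbb E\|D'\|^2\lesssim\alpha^2M+E_*$.

Now $\|\rho\|^2=M+\|\delta\|^2$ and $\|\Pi'\delta'\|^2=\sum_n(D'_n)^2/L'_n$. With (7), this gives

$$\mathbb E\|\delta'\|^2\le\theta^2P(M+E_*)+\frac CK(\alpha^2M+E_*).$$

Since $\theta^2P\le1/2$ and $K$ is large, taking the supremum lets us absorb $E_*$. This proves the bounds on $\delta,\delta',D$ and $D'$.

Next,

$$G_n=c_0D_n+c_0(L_n-L'_n)-\theta\sum_{j:X_j=n}(b_j-P)\rho_j .$$

We have $\mathbb E\|L-L'\|^2=2MP$, and the last vector has second moment at most $P\,\mathbb E\|\rho\|^2\lesssim MP$. So $\mathbb E\|G\|^2\lesssim M(\alpha^2+P)$. On balanced configurations $\|f\|^2\le2\|G\|^2/K$, which proves the bound on $f$.

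*Memory.* Start from $\nu^0=\mathbf e_m-\mathbf e_1$, so that $Q=\tilde Q$. Consider $l<T_c$ steps that contain no cloud aggregation. Let $x_l=\mathbb E\|Q^l\|^2$ and $y_l=\mathbb E\|(\mathrm{Id}-\Pi)\nu^l\|^2$. For $K\ge40$, (3) and (7) give

$$\begin{aligned}x_{l+1}+8y_{l+1}&\le(1-\theta P)x_l+10\theta^2P(y_l+2x_l/K)+O(\iota^{80})\\&\le(1-\theta P/2)(x_l+8y_l)+O(\iota^{80}).\end{aligned}$$

Thus $\mathbb E\|\nu^l\|^2\lesssim(1-\theta P/2)^l+\iota^{79}$.

The coefficient $\Delta$ of the product is at most $\sqrt M\max_m\|\nu^l\|$. Therefore $\Delta_l\lesssim M(1-\theta P/2)^{l/2}+\iota^{38}$. Use also $\Delta_l\le1$ and sum the square roots over $l<T_c$. ∎

Call $v^u=v_u(X^u,\rho^u,X^{u+1})\in\mathbb R^M$ *equivariant* if relabeling the devices permutes its coordinates in the same way. The next lemma shows that every such process decorrelates in time $1/P$, even when the models mix much more slowly.

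**Lemma 3.** *Under Assumption 5, let $v^u$ be equivariant, with $\mathbb E\|v^u\|^2\le\Sigma$ for all $u$. For every fixed $y\perp\mathbf 1$,*

$$|\mathbb E\langle v^u,y\rangle\langle v^{u'},y\rangle|\lesssim\frac{\Sigma\|y\|^2}Me^{-cP|u-u'|}.$$

*Consequently, for deterministic weights $a_u$,*

$$\mathbb E\Big(\sum_ua_u\langle v^u,y\rangle\Big)^2\lesssim\frac{\Sigma\|y\|^2}{MP}\sum_ua_u^2 .$$

**Proof.** Subtract the coordinate mean, so that $v^u\perp\mathbf 1$. The matrix $\mathbb E[v^u(v^{u'})^\top]$ commutes with all permutations and annihilates $\mathbf 1$. Hence

$$\mathbb E\langle v^u,y\rangle\langle v^{u'},y\rangle=\frac{\|y\|^2}{M-1}\mathbb E\langle v^u,v^{u'}\rangle.\tag{8}$$

Let $S_j$ be the orthogonal projection that averages, within each edge, over the devices that stayed there from $j-1$ to $j$. It leaves the movers' coordinates unchanged.

By (2), two devices that stayed at the same edge have the same $\rho^j$. For $j\le u'$, the vector $\mathbb E[v^{u'}\mid\mathcal F_j]$ is an equivariant function of $(X^j,\rho^j)$, so $S_j$ fixes it. Applying this for $j=u+2,\dots,u'$ in turn gives

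$$\mathbb E\langle v^u,v^{u'}\rangle=\mathbb E\langle S_{u'}\cdots S_{u+2}v^u,\,v^{u'}\rangle .$$

By Cauchy–Schwarz, it suffices to prove that these products contract on $\mathbf 1^\perp$ at rate $cP$.

Condition on an arbitrary starting configuration. Take a unit vector $x_0\perp\mathbf 1$, and put $x_j=S_jx_{j-1}$ and

$$d_j=\|x_{j-1}-x_j\|^2=\|x_{j-1}\|^2-\|x_j\|^2 .$$

Two given devices both stay with probability at least $1/4$. Writing within-group variances as sums over pairs gives $\mathbb E[d_{j+1}\mid\mathcal F_j]\ge\frac14\|(\mathrm{Id}-\Pi_j)x_j\|^2$. The triangle inequality then yields

$$\mathbb E\|(\mathrm{Id}-\Pi_{j+1})x_j\|^2\le2\mathbb Ed_{j+1}+8\mathbb Ed_{j+2}.\tag{9}$$

For a lower bound, use

$$\|(\mathrm{Id}-\Pi')x\|^2=\frac12\sum_{m,l}(x(m)-x(l))^2\,\frac{1\{X'_m=X'_l\}}{L'_{X'_l}} .$$

For $m\ne l$, the event $X'_m=X'_l=X_l$ has probability at least $p/(2N)$. Given this event, $L'_{X_l}$ has mean at most $1+L_{X_l}+K$. Also $\sum_m(x(m)-x(l))^2\ge\|x\|^2$ for $x\perp\mathbf 1$. Jensen's inequality gives

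$$\mathbb E\big[\|(\mathrm{Id}-\Pi_{j+1})x_j\|^2\mid\mathcal F_j\big]\ge\psi_j\|x_j\|^2,\qquad \psi_j=\frac p{4N}\sum_l\frac1{1+L^j_{X^j_l}+K}\le\frac p4 .$$

Let $j_0=\lceil1/p\rceil$. By time $j\ge j_0$, device $l$ has been resampled with probability at least $1/2$. In that case its edge has expected load at most $1+K$. Hence $\mathbb E\psi_j\ge p/32$.

So $\Psi=\sum_{j=j_0}^{2j_0-1}\psi_j$ satisfies $\Psi\le1/2$ and $\mathbb E\Psi\ge1/32$. Put $\Theta=\|x_{2j_0+1}\|^2\le1$. Summing (9), and using that $\|x_j\|$ is nonincreasing,

$$10(1-\mathbb E\Theta)\ge\mathbb E[\Psi\Theta]\ge\tfrac1{32}-\tfrac12(1-\mathbb E\Theta).$$

Thus $\mathbb E\Theta\le1-1/336$. Iterating over blocks of $2j_0+1=O(1/P)$ steps proves the first claim. The second follows from $2|a_ua_{u'}|\le a_u^2+a_{u'}^2$. ∎

Write

$$V=\theta^2P+V_e,\qquad V_e=\frac{\alpha^2+P}{KP}.$$

This is the quantity $V$ in the abstract.

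**Theorem 2.** *Under Assumptions 1–3 and 5, take the step size (4) and any $\alpha\in[0,1]$. For every $T$ divisible by $T_c$,*

$$\mathbb E\|w_c^T-w^*\|^2\lesssim\frac{\sigma^2/I+V\zeta^2}{\mu^2M(T+\gamma)}+\frac{\kappa(\tau_0\sigma^2/I+\tau_0^2\zeta_\infty^2)}{\mu^2(T+\gamma)^2}+\frac{\gamma^3\|w^0-w^*\|^2}{(T+\gamma)^3}.$$

*Multiplying by $\beta/2$ bounds $\mathbb EF(w_c^T)-F(w^*)$.*

**Proof.** Remark 1 gives $B=0$. Lemma 2 gives $A\lesssim1/M$ and $\tau\lesssim\tau_0$. By Theorem 1, it remains to prove $\Lambda\lesssim V\zeta^2/M$.

Unrolling (6) between resets gives

$$\sum_ua_u\delta^u=\sum_u\hat a_u\big(\theta(b^u-P)\rho^u+f^u\big),\qquad|\hat a_u|\le\sum_{j\ge0}2^{-j}|a_{u+1+j}|.$$

The weights $\hat a$ are deterministic, and $\|\hat a\|\le2\|a\|$.

Fix $y\perp\mathbf 1$. The terms $\theta\langle(b^u-P)\rho^u,y\rangle$ are martingale differences. Their variance is

$$\theta^2P(1-P)\sum_my_m^2\,\mathbb E(\rho^u_m)^2\lesssim\theta^2P\|y\|^2 .$$

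Lemmas 2 and 3 apply to $f$. Together these give

$$\mathbb E\Big(\sum_ua_u\langle\delta^u,y\rangle\Big)^2\lesssim(\theta^2P+V_e)\|y\|^2\|a\|^2 .$$

Finally, $\varphi=M^{-1}\sum_m\delta_mg_m$, $\sum_mg_m=0$ and $\sum_m\|g_m\|^2=M\zeta^2$. Apply the last bound to each coordinate of $g$ and sum. ∎

**Remark 2.** Unequal data sizes can be handled by the rescaling in [9]: replace $F_m$ by $Mh_mF_m$ and average uniformly. The objective is unchanged. Theorem 2 then applies with the constants of the rescaled losses.

## 6 EVALUATION RESULTS

The evaluation is analytical. We solve MIDDLE on a family of quadratic problems and compare the result with the bounds.

### 6.1 Settings

Given vectors $g_m$ with $\sum_mh_mg_m=0$, take

$$F_m(w)=\frac\mu2\|w-w^*\|^2+\langle g_m,w-w^*\rangle.\tag{10}$$

The gradient noise is additive, independent and of variance $\sigma^2$, and the step size is (4). In this section, $T\to\infty$ along multiples of $T_c$ with all other parameters fixed. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on those parameters.

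In the notation of Theorem 1, $\bar x^{k+1}=(1-\mu\eta_k)\bar x^k-\eta_k(\varphi_k+\bar\xi^k)$. With $r_t=(1-\mu\eta_t)^I$, this gives

$$w_c^T-w^*=\Big(\prod_{t<T}r_t\Big)(w^0-w^*)-\sum_{t<T}a_t\varphi_t-\mathcal N_T,\qquad a_t=\frac{1-r_t}\mu\prod_{t<t'<T}r_{t'}.\tag{11}$$

The noise term $\mathcal N_T$ is centered given the movements.

The sum $\sum_ta_t$ telescopes and tends to $1/\mu$. Also $a_t=O((t+\gamma)^{19}/T^{20})$ and $a_{t+1}/a_t=1+O(1/(t+\gamma))$. Hence

$$\|a\|^2\ge\frac{1-o(1)}{\mu^2T},\qquad\max_ta_t+\sum_t|a_{t+1}-a_t|=O(1/T).\tag{12}$$

In particular, each residue class modulo $T_c$ carries a fraction $1/T_c+o(1)$ of both $\sum_ta_t$ and $\|a\|^2$.

### 6.2 Results and Analysis

#### 6.2.1 Overall Performance

**Theorem 3.** *There is a universal $C_1$ with the following property. Under Assumption 5, if $PT_c\ge C_1$, then every problem (10) and every $\alpha\in[0,1]$ satisfy*

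$$\liminf_{T\to\infty}\,T\,\mathbb E\|w_c^T-w^*\|^2\gtrsim\frac{\sigma^2/I+V\zeta^2}{\mu^2M}.$$

**Proof.** The three terms of (11) are orthogonal. The noise term is a sum of $IT$ orthogonal terms $\bar\xi^k$, with weights whose sum tends to $1/\mu$. Since $\|\pi_k\|^2\ge1/M$, we get $\mathbb E\|\mathcal N_T\|^2\ge(1-o(1))\sigma^2/(\mu^2MIT)$.

For the middle term, index $a$ in reverse time. For a device vector $v$ and a scalar process $x$, put

$$[v]=v_1-v_2,\qquad|||x|||=\Big\|\sum_ua_ux^u\Big\|_{L^2}\Big/\|a\| .$$

By (8),

$$\mathbb E\Big\|\sum_ta_t\varphi_t\Big\|^2=\frac{\zeta^2}{2M}\,|||[\delta]|||^2\,\|a\|^2 .$$

So it suffices to prove $|||[\delta]|||\gtrsim\sqrt V$ for large $T$.

*Step 1: small terms.* Define

$$q=[Q\circ X]/K,\qquad\ell=[L\circ X]/K,\qquad r=f-(G\circ X')/K .$$

On balanced configurations $\|r\|\le\varepsilon\|f\|$. Lemmas 2 and 3 therefore give

$$|||[f]|||\lesssim\sqrt{V_e},\qquad|||[r]|||\lesssim\varepsilon\sqrt{V_e}.$$

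All negligible corrections in this proof come from equivariant vectors. Lemma 3 bounds their contribution by $\varepsilon\sqrt{V_e}$ as well, because $V_e\ge1/M$ and $\iota$ is small for large $C_0$.

By (12) and summation by parts, $|||x^{u+1}-x^u|||=o(1)$ for every bounded process $x$. Primed values differ from next values only at resets. There the differences for $[\delta]$, $q$ and $\ell$ are $[\delta']$, $[D'\circ X']/K$ and $0$.

Resets are $T_c\ge1/P$ steps apart, so their covariances sum geometrically by Lemma 3. They carry a fraction $1/T_c+o(1)$ of $\|a\|^2$. With Lemma 2, and up to $o(1)$ terms,

$$|||[\delta'-\delta]|||^2\lesssim\frac V{T_c},\qquad|||q'-q|||^2\lesssim\frac{PV_e}{T_c},\qquad|||\ell'-\ell|||=0.\tag{13}$$

Write $\varepsilon_1=\varepsilon+(PT_c)^{-1/2}$.

*Step 2: the term $\theta^2P$.* The martingale differences $\theta[(b-P)\rho]$ have variance at least $\theta^2P$, since $\mathbb E\rho_m^2\ge1$. By (6) and (13),

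$$\theta\sqrt P\le|||[\delta]|||+C\sqrt{V_e}+C\varepsilon_1\sqrt V+o(1).\tag{14}$$

*Step 3: a martingale for the edge terms.* Set

$$c_q=\frac{c_0s}{p(1+\theta s)},\qquad c_\ell=\frac{c_0}{p(1+s)},$$

$$Y=\theta[b\rho]+\frac1K\big[(R+c_qQ^\circ-c_\ell L')\circ X'\big].$$

Let $\mathbb E_u$ denote expectation given $\mathcal F_u$. Independence of the moves, together with (2) and (3), gives

$$\begin{aligned}\mathbb E_u[R\circ X']&=c_0sKq+\theta P(1-P)[\delta],\\ \mathbb E_u[Q^\circ\circ X']&=s(1-\theta p)Kq+\theta v_0[\delta],\\ \mathbb E_u[L'\circ X']&=s^2K\ell .\end{aligned}$$

The coefficients satisfy $c_0s+c_qs(1-\theta p)=c_q$ and $c_\ell-c_0=c_\ell s^2$. Thus

$$\mathbb E_uY=c_1[\delta]+c_qq-c_\ell s^2\ell,\qquad c_1=\theta P+\frac{\theta\big(P(1-P)+c_qv_0\big)}K\in[0,1].$$

By (6), the martingale difference $\Xi=Y-\mathbb E_uY$ is, up to a negligible term,

$$\Xi=(1-c_1)[\delta]+[\delta'-\delta]-[r]+c_q(q'-q)-c_\ell s^2(\ell'-\ell).$$

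Since $c_q\asymp1/P$, Step 1 gives

$$|||\Xi|||\le|||[\delta]|||+C\varepsilon_1\sqrt V+o(1).\tag{15}$$

*Step 4: the variance of $\Xi$.* Given $\mathcal F_u$, the $X'_j$ are independent. So the conditional variance of $Y$ is at least the sum over $j$ of the variances of $\mathbb E_u(Y\mid X'_j)$.

Suppose $X_1,X_2,X_j$ are distinct. Devices 1 and 2 then reach $X_j$ with equal probability, so $R$ contributes nothing to this projection. Therefore

$$\mathbb E_u(Y\mid X'_j)-\mathbb E_uY=\frac sK(\theta c_q\rho_j-c_\ell)\big(1\{X'_j=X_1\}-1\{X'_j=X_2\}\big).$$

The last factor has variance $2p/N$.

By exchangeability, we may average over the choice of the two tagged devices. In a balanced configuration and for each $j$, a fraction at least $(N-1)(N-2)/(4N^2)\ge1/18$ of the choices gives three distinct edges. Since $\sum_j\delta_j=0$, we obtain, up to a negligible term,

$$\mathbb E\Xi^2\gtrsim\frac p{NK^2}\,\mathbb E\sum_j(\theta c_q\rho_j-c_\ell)^2=\frac p{MK}\Big(\theta^2c_q^2\,\mathbb E\|\delta\|^2+M(c_\ell-\theta c_q)^2\Big).$$

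Moreover,

$$c_\ell-\theta c_q=\frac{c_0(1-\theta s^2)}{p(1+s)(1+\theta s)}\ge\frac\alpha{8p}.$$

If $\alpha^2\ge P$, this already gives $\mathbb E\Xi^2\gtrsim V_e$.

Otherwise $\theta>1/4$. At every time that is not a reset, (6) and Lemma 2 then give

$$(\mathbb E\|\delta\|^2)^{1/2}\ge\theta\sqrt{PM/2}-C\sqrt{PM/K}\gtrsim\sqrt{PM}.$$

So again $\mathbb E\Xi^2\gtrsim V_e$. These times carry at least a fraction $1/2-o(1)$ of $\|a\|^2$. In both cases, orthogonality gives $|||\Xi|||\gtrsim\sqrt{V_e}$.

*Step 5: conclusion.* Combining this with (14) and (15),

$$\sqrt V\le C|||[\delta]|||+C\varepsilon_1\sqrt V+o(1).$$

The constant $C$ does not depend on $\varepsilon$. Choose $\varepsilon$ small and $C_1$ large, so that $C\varepsilon_1\le1/2$. ∎

#### 6.2.2 Performance under Unequal Weights

The bias term in Theorem 1 cannot be dropped, even when all devices move in the same way.

**Proposition 1.** *Take uniform mobility, $T_c=2$, and weights that are not all equal. There is a scalar problem (10), chosen independently of $\alpha$ and $P$, for which*

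$$\liminf_{T\to\infty}\mathbb E|w_c^T-w^*|^2\ge c(h,N)\,\frac{\alpha^2P^2}{\mu^2},\qquad c(h,N)>0 .$$

**Proof.** Let $H_m$ be the total weight on the edge of device $m$ at time 0, and let $N_0$ be the number of empty edges. Device $m$ gains influence through its own move and through the devices that download its edge's model. Thus

$$\frac{\mathbb E[\pi_0(m)\mid X_0]}{h_m}=\theta P+\frac{\alpha PN_0}{N-1}+\frac{(1-P)H_m+\alpha P(1-H_m)/(N-1)}{H_m}.$$

Since $\sum_mh_mg_m=0$, this gives

$$\mathbb E\varphi_0=\frac{\alpha P}{N-1}\sum_mh_mg_m\,\mathbb E[1/H_m].$$

Exchanging the positions of devices $m$ and $l$ shows that $h_m>h_l$ implies $\mathbb E[1/H_m]<\mathbb E[1/H_l]$. Take $g_m=h_m-\sum_jh_j^2$. The sum above is then a strictly negative covariance.

The sequence $\mathbb E\varphi_t$ alternates between $\mathbb E\varphi_0$ and $0$. By (11) and (12), $\mathbb Ew_c^T-w^*\to-\mathbb E\varphi_0/(2\mu)$. Jensen's inequality finishes the proof. ∎

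#### 6.2.3 Performance of Different Aggregation Rules

The implemented version of MIDDLE uses the model-dependent coefficient

$$\alpha=\frac1{1+\max\{\cos(w_m^t,w_n^t),0\}},$$

which the theorem of [1] does not cover.

**Proposition 2.** *Suppose every sample loss is $\beta$-smooth and $\mu$-strongly convex, and its gradient at $w^*$ has norm at most $G_*<\mu\|w^*\|$. Run the similarity rule and the rule $\alpha=1/2$ with the same samples, movements and step size (4). Then their cloud models differ by $O(T^{-2})$, uniformly over all realizations.*

**Proof.** Each SGD map is a $(1-\mu\eta_k)$-contraction that moves $w^*$ by at most $\eta_kG_*$. Every aggregation is a convex combination. Hence all models lie within $G_*/\mu+o(1)$ of $w^*$. They are therefore bounded, and eventually bounded away from zero.

Within a cloud period, the models of one run differ by $O(1/t)$. Since

$$1-\cos(x,y)\le\frac{\|x-y\|^2}{2\|x\|\|y\|},$$

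the similarity rule gives $\alpha=1/2+O(t^{-2})$. Its starting points thus differ from even blends by $O(t^{-3})$.

The largest distance $d_t$ between corresponding models of the two runs then satisfies $d_{t+1}\le e^{-20/(t+\gamma)}(d_t+O((t+\gamma)^{-3}))$. This gives $d_T=O(T^{-2})$. ∎

Under the conditions of Theorem 3, the rules compare as follows.

| Rule | Order of $V$ |
|---|---|
| Discard the carried model ($\alpha=1$) | $N/(MP)$ |
| Keep the carried model ($\alpha=0$) | $P+N/M$ |
| Even blend, or the similarity rule under Proposition 2 | $P+N/(MP)$ |
| $\alpha^*=MP^2/(MP^2+N)$, which minimizes $V$ | $\min\{P,N/(MP)\}+N/M$ |

**Remark 3.** The tuned coefficient gives $V\lesssim\sqrt{N/M}$ for every admissible $P$. At $P=N/M$, it improves on discarding the carried model by a factor of order $M/N$. At $P=1/2$, it improves on the even blend by the same factor. Since $V(1/2)\ge V(\alpha)/4$ for all $\alpha$, the even blend is the worst choice up to a constant. For fixed $\alpha\in(0,1)$, $V$ increases in $P$ beyond $\frac{\alpha}{1-\alpha}\sqrt{N/M}$. More mobility is therefore not always better, in contrast with Remark 1 of [1].

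## 7 RELATED WORK

Liu et al. [2] and Wang et al. [3] analyzed hierarchical averaging with static groups, and Fang et al. [10] removed the drift in that setting with gradient corrections. Feng et al. [11] studied mobility that causes updates to be dropped. Chen et al. [5] showed that mobility can help when vehicles upload to their new edge, a protocol that preserves the weighted average. For average-preserving mixing, Koloskova et al. [4] obtained rates in which heterogeneity enters only at second order. Theorem 3 shows that no such rate holds for MIDDLE. The algorithm and its first bound are due to Zhang et al. [1], whose argument builds on Li et al. [9].

The closest analytical work concerns row-stochastic mixing. Morral et al. [6] discovered that it can shift the limit point, and that it can affect the asymptotic variance even when the limit is correct. Touri and Nedić [7] used absolute probability sequences to build comparison functions. Lin et al. [8] used such sequences for finite-time bounds on linear stochastic approximation. Our results add a finite-time bound for nonlinear gradients under Markov mobility, and matching orders for the excess variance caused by on-device aggregation.

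Several proof devices are borrowed. Comparing with a sequence driven by the gradients at the optimum follows the analysis of random reshuffling by Mishchenko et al. [12]. The martingale in Theorem 3 is an instance of the Poisson-equation method [13], and its variance is bounded by the classical Hoeffding projection.

## 8 CONCLUSION

We replaced the non-vanishing bound for MIDDLE by one that needs no bounded gradients and tends to zero for exchangeable devices. Under uniform mobility, we determined the leading order of the squared error in $M$, $N$, $P$, $\alpha$, $I$ and $T$. This identifies when a carried model is worth keeping.

Like the theorem of [1], the analysis assumes full participation. The sharp rate also needs Assumption 5. The lower bound is asymptotic, concerns the step size (4), and requires $PT_c\ge C_1$. For function values, the upper and lower bounds differ by a factor $\kappa$. Sharp rates for shorter cloud periods, other topologies and in-edge device selection are not established here.

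## REFERENCES

[1] S. Zhang, Z. Zheng, F. Wu, B. Li, Y. Shao, G. Chen. Learning From Your Neighbours: Mobility-Driven Device-Edge-Cloud Federated Learning. ICPP, 2023.

[2] L. Liu, J. Zhang, S. H. Song, K. B. Letaief. Client-Edge-Cloud Hierarchical Federated Learning. arXiv:1905.06641.

[3] J. Wang, S. Wang, R.-R. Chen, M. Ji. Demystifying Why Local Aggregation Helps: Convergence Analysis of Hierarchical SGD. arXiv:2010.12998.

[4] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. U. Stich. A Unified Theory of Decentralized SGD with Changing Topology and Local Updates. ICML, 2020.

[5] T. Chen, J. Yan, Y. Sun, S. Zhou, D. Gündüz, Z. Niu. Mobility Accelerates Learning: Convergence Analysis on Hierarchical Federated Learning in Vehicular Networks. arXiv:2401.09656.

[6] G. Morral, P. Bianchi, G. Fort. Success and Failure of Adaptation-Diffusion Algorithms for Consensus in Multi-Agent Networks. arXiv:1410.6956.

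[7] B. Touri, A. Nedić. Product of Random Stochastic Matrices. IEEE Transactions on Automatic Control, 2014.

[8] Y. Lin, V. Gupta, J. Liu. Finite-Time Error Bounds for Distributed Linear Stochastic Approximation. arXiv:2111.12665.

[9] X. Li, K. Huang, W. Yang, S. Wang, Z. Zhang. On the Convergence of FedAvg on Non-IID Data. ICLR, 2020.

[10] W. Fang, D.-J. Han, E. Chen, S. Wang, C. G. Brinton. Hierarchical Federated Learning with Multi-Timescale Gradient Correction. arXiv:2409.18448.

[11] C. Feng, H. H. Yang, D. Hu, Z. Zhao, T. Q. S. Quek, G. Min. Mobility-Aware Cluster Federated Learning in Hierarchical Wireless Networks. IEEE Transactions on Wireless Communications 21(10), 2022.

[12] K. Mishchenko, A. Khaled, P. Richtárik. Random Reshuffling: Simple Analysis with Vast Improvements. NeurIPS, 2020.

[13] A. Benveniste, M. Métivier, P. Priouret. Adaptive Algorithms and Stochastic Approximations. Springer, 1990.
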